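\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,times,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\def\eop{\hfill$\Box$}

\begin{document}
\begin{center}
{\Large\bf Looking Ahead under Partial Inheritance:}\\[3pt]
{\Large\bf A Sharp Threshold for Data Misappropriation Detection}\\
\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the partial inheritance model of Cai, Li and Zhang, a language model trained on Gumbel-max watermarked text outputs the watermark's token with probability at least $\theta$ in every context. Such a model carries information about what the watermark will do in later contexts, and its present choice decides which of them it reaches. We ask how detectable it remains if it looks $L$ tokens ahead. Let $\theta\in(1/2,1)$, let the victim's next-token probabilities be at most $1-\Delta$, and take $\Delta$ small and the vocabulary large. Over all tests that use the text and the secret keys, the minimax error exponent has order $\Delta$ if $\theta^{L+1}>1-\theta$, and order $\Delta^2$ otherwise. Strictly beyond this threshold, the power of the test that is optimal without look-ahead tends to zero. For unlimited look-ahead we construct an asymptotically optimal test, whose type II error exponent is $(1+o(1))(2-1/\theta)^2\Delta^2/2$. We also show that one extra key bit gives an unbiased watermark that keeps the optimal order $\Delta$ at every depth.
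\end{abstract}

\section{Introduction}

Large language models (LLMs) are often trained on text written by other LLMs, sometimes without the owner's permission. A watermark lets the owner look for evidence of this practice. It ties each generated token to a secret key computed from the preceding text \cite{aaronson,kgw}, and a model trained on the output picks up some of this dependence \cite{sander}.

Cai, Li and Zhang \cite{clz} formalized the phenomenon as \emph{partial inheritance}: given the key, the suspect's next-token prediction (NTP) distribution is within total variation distance $1-\theta$ of the victim's watermarked distribution. For the Gumbel-max watermark, the key selects one token, which we call the winner, and the suspect must output it with probability at least $\theta$. Their analysis also treats each key met by the suspect as a fresh random draw, because the suspect does not know the hash function. However, a suspect that has inherited the winners need not know the hash function to anticipate them. It can follow a continuation for a few tokens before committing to it, as beam search does. This leads to our question: \emph{how much evidence does partial inheritance guarantee when the suspect can look ahead?}

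We answer it for victims whose NTP probabilities are at most $1-\Delta$, in the regime of small $\Delta$; the working values in \cite{clz} are $0.005$ and $0.01$. Our suspects never see a key, and they satisfy the inheritance constraint in every context. There are four results.

First, we find a sharp threshold in the look-ahead depth $L$. The minimax error exponent has order $\Delta$ when $\theta^{L+1}>1-\theta$, and order $\Delta^2$ when $\theta^{L+1}\le1-\theta$. At $L=0$ the first inequality is the condition $\theta>1/2$ of \cite{clz}. One token of look-ahead causes the drop when $\theta\le(\sqrt5-1)/2$. For $\theta=0.7$, $0.8$ and $0.9$, the critical depths are $3$, $7$ and $21$.

Second, we show that established tests become inconsistent. When $\theta^{L+1}<1-\theta$ and $\Delta$ is small, one suspect drives the power of both the optimal test of \cite{clz} and Aaronson's test \cite{aaronson} to zero as the text grows.

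Third, we determine the leading constants for unlimited look-ahead, both for a fixed type I error and for the sum of the two errors. They are attained by a correction of the logarithmic score, which is one of the baselines outperformed in \cite{clz}. The converse covers all tests of the text and the keys, including tests that inspect the keys of continuations the suspect did not take.

Finally, we show how to avoid the loss. A gated version of Gumbel-max, with one extra key bit, is unbiased and has the optimal order $\Delta$ at every depth. A detector that can evaluate the victim's NTP distributions can simulate the gate without changing the watermark. This knowledge is granted in \cite{clz} but not used by the tests there. Beyond the threshold it is worth a factor of order $1/\Delta$.

Our work is closest to \cite{clz}, which builds on the minimax framework of Li, Ruan, Wang, Long and Su \cite{li}. Later theory for Gumbel-max treats human edits \cite{robust} and students that mix several teachers without regard to the keys \cite{jiayu}. Lattimore \cite{lattimore} proved that, with fresh keys and i.i.d.\ NTP distributions, Gumbel-max is nearly optimal among unbiased watermarks detected without the model. Under look-ahead we find that it is worse than the best by a factor of order $1/\Delta$. Ye \cite{ye} analyzed substituted tokens, and observed that an editor who rewrites only the unlikely tokens can break the resulting guarantees. Partial inheritance excludes that editor, since unlikely winners must also be kept with probability $\theta$. Our suspect obtains a similar effect by visiting them less often. Search over continuations has been used to \emph{strengthen} watermarks \cite{watermax,dgmark}. We know of no earlier detection limit for a suspect that searches in this way.

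Section \ref{sec:setup} gives the setup and Section \ref{sec:frame} the testing framework. Section \ref{sec:gumbel} treats the Gumbel-max watermark and Section \ref{sec:gate} its gated version. All proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

We write $[m]=\{1,\dots,m\}$ for the vocabulary, with $m\ge2$. Integrals without limits are over $(0,1)$. We fix $\theta\in(1/2,1)$ and a level $\alpha\in(0,1)$, take $\Delta\in(0,1/2)$, and put
\[
\tau=2\theta-1,\qquad b=\frac{2\theta-1}{\theta},\qquad
\mathcal P_\Delta=\Big\{\bP:\max_{i\in[m]}P_i\le1-\Delta\Big\}.
\]
Unless they concern the text length, the symbols $o(\cdot)$, $\sim$ and $\asymp$ refer to $\Delta\to0$ with $\theta$, $\alpha$ and $L$ fixed. The vocabulary size may depend on $\Delta$.

A \emph{context} is a finite token string $v$ following a fixed prompt. Its length is $|v|$, and $vj$ is its extension by the token $j$, so the contexts form a tree. A \emph{victim} is a family $(\bP_v)_v$ of NTP distributions in $\mathcal P_\Delta$. As in \cite[Section 3.2]{clz}, the key $\zeta_v$ is a hash of the whole context. We model the hash as a random function, so that the $\zeta_v$ are i.i.d. We do not treat key collisions caused by a short hash window.

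A watermark selects a \emph{winner} $W_v\in[m]$ as a function of $(\bP_v,\zeta_v)$. It is \emph{unbiased} if $W_v$ has law $\bP_v$. For the Gumbel-max watermark, $\zeta_v=(U_{v,i})_{i\in[m]}$ has i.i.d.\ uniform entries on $(0,1)$, and
\[
W_v=\argmax_{i:\,P_{v,i}>0}U_{v,i}^{1/P_{v,i}}.
\]
The \emph{suspect} generates a text $\omega_{1:n}$, passing through the contexts $v_t=\omega_{1:t-1}$. The \emph{detector} sees this text and can compute the key of every context.

\section{A Testing Framework with Look-ahead}\label{sec:frame}

\subsection{Hypotheses and error exponents}

\begin{definition}[\textbf{Partial inheritance with look-ahead}]\label{def}
Let $L\in\{0,1,\dots,\infty\}$. A suspect of depth $L$ draws its next token in context $v$ from a distribution $q_v$ that is a function of the winners $(W_u:|u|\le|v|+L)$, and that satisfies $q_v(W_v)\ge\theta$ for all values of the winners. The function may depend on $v$ and on the victim.
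\end{definition}

The inequality $q_v(W_v)\ge\theta$ is the total variation constraint of \cite[Definition 2]{clz}. If $q_v$ depends on $W_v$ alone, its possible values are the rows of their feature matrix, so their model has depth $0$. Like theirs, ours is a worst-case model. It describes what the inheritance constraint guarantees, and makes no claim about how a particular trained model behaves. We test
\begin{align*}
\mathcal H_0:\;&\omega_{1:n}\text{ is independent of the keys};\\
\mathcal H_1:\;&\omega_{1:n}\text{ is generated by a suspect of depth }L\text{, for some victim}.
\end{align*}

A test $\psi$ is any possibly randomized function of the text and all the keys. Unless stated otherwise, it does not use the victim's NTP distributions. Let $e_{\rm I}(\psi)$ and $e_{\rm II}(\psi)$ be its largest error probabilities under $\mathcal H_0$ and $\mathcal H_1$. The minimax exponents for the two designs considered in \cite{clz} are
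\begin{align*}
R_L&=\liminf_{n\to\infty}-\frac1n\log\inf_{\psi:\,e_{\rm I}(\psi)\le\alpha}e_{\rm II}(\psi),\\
S_L&=\liminf_{n\to\infty}-\frac1n\log\inf_{\psi}\{e_{\rm I}(\psi)+e_{\rm II}(\psi)\}.
\end{align*}
Both are nonincreasing in $L$. Our upper bounds also hold with $\limsup$ in these definitions.

\subsection{Rejection threshold}

Let $Y_t$ be a statistic of $(\omega_t,\zeta_{v_t})$ such that the $Y_t$ are i.i.d.\ with a known law under $\mathcal H_0$. For Gumbel-max we take $Y_t=U_{v_t,\omega_t}$, whose null law is uniform. The \emph{sum test} with score $h$ rejects when $\sum_{t\le n}h(Y_t)\ge\gamma_n$. Under look-ahead the $Y_t$ are dependent, so we use the usual Chernoff argument in the following form.

\begin{proposition}\label{prop:chernoff}
(Threshold values). Suppose that $0<{\rm Var}_0h<\infty$, and that $\E_1\exp\{-\sum_{t\le n}h(Y_t)\}\le Ce^{-na}$ for all $n$ and all alternatives of depth $L$.
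\begin{enumerate}[(a)]
\item (Fixed type I error). The threshold $\gamma_n=n\E_0h+\sqrt{n{\rm Var}_0h/\alpha}$ gives level $\alpha$ and shows that $R_L\ge a-\E_0h$.
\item (Sum of errors). The threshold $\gamma_n=n(a+\log\E_0e^h)/2$ shows that $S_L\ge(a-\log\E_0e^h)/2$.
\end{enumerate}
\end{proposition}

The benchmark for all our results is the order $\Delta$.

\begin{proposition}\label{prop:ceiling}
(Best possible order). For every unbiased watermark and every $L$, both $R_L$ and $S_L$ are at most $\Delta\tau\log\{\theta/(1-\theta)\}$. This remains true for tests that know the victim.
\end{proposition}

\section{Analysis of Gumbel-max Watermark}\label{sec:gumbel}

We first describe the law of $Y_t$. Theorem \ref{thm:short} then covers depths below the threshold, and Theorems \ref{thm:fail} to \ref{thm:opt} cover the remaining depths.

\subsection{Distribution of the test statistic}

The two densities below are known; see \cite[Theorems 3 and 6]{clz} and \cite{ye}. We use them conditionally on all the winners.

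\begin{proposition}\label{prop:law}
(Distribution of $Y_t$). Under $\mathcal H_1$, given the text and all the winners, $Y_1,\dots,Y_n$ are independent. With $p=P_{v_t,\omega_t}$, the density of $Y_t$ is
\[
f^+_p(r)=\frac{r^{1/p-1}}{p}\quad\text{if }\omega_t=W_{v_t},\qquad
f^-_p(r)=\frac{1-r^{1/p-1}}{1-p}\quad\text{otherwise},
\]
where $f_0^-=1$.
\end{proposition}

For a function $g$ with $\int g=0$, define its \emph{gain} $\mu(p)=\int gf_p^+$ and its \emph{loss} $\nu(p)=-\int gf_p^-$. Since $pf_p^++(1-p)f_p^-=1$, we have $\nu(p)=p\mu(p)/(1-p)$. Our scores are built from $1+\log r$, which has gain $1-p$ and loss $p$, and from
\begin{equation}\label{eq:eta}
\eta_K(r)=\frac{(K+1)r^K-1}{K},\quad\text{which has gain }\frac{1-p}{1+Kp}\text{ and loss }\frac{p}{1+Kp}.
\end{equation}
For $K\ge1$ we have $|\eta_K|\le1$ and $\int\eta_K^2=1/(2K+1)$.

Call a victim \emph{two-point} if each $\bP_v$ gives mass $1-\Delta$ to a \emph{major} token and mass $\Delta$ to a \emph{minor} token. Call $v$ an \emph{upset} if its minor token wins. Put
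\[
\phi(r)=r^{\Delta/(1-\Delta)}-(1-\Delta),\qquad \xi(r)=r^{(1-\Delta)/\Delta}-\Delta.
\]
Both functions have integral zero and absolute value at most one. Direct calculation gives
\begin{equation}\label{eq:norms}
\int\phi^2\sim\Delta^2,\quad |\phi(r)|\le2\Delta(1+|\log r|),\quad
\int\xi^2\sim\frac\Delta2,\quad\int|\xi|\le2\Delta.
\end{equation}
The least-favorable density of \cite[Theorem 7]{clz} is $1+\tau(\phi+\xi)$, and their optimal score is $h^*=\log\{1+\tau(\phi+\xi)\}$. Substituting $y=r^{1/\Delta}$ shows that the corresponding type II exponent is
\begin{equation}\label{eq:clz}
-\int h^*\sim\Delta\int\frac{\tau y-\log(1+\tau y)}{y}\,dy\le\frac{\tau^2\Delta}{4}.
\end{equation}
Almost all of it comes from $\xi$, a narrow spike near $r=1$. Upsets put mass into this spike, and deviations from a major winner take mass out. We will see that look-ahead can balance the two effects.

\subsection{Short look-ahead}

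\begin{theorem}\label{thm:short}
(Exponents below the threshold). Suppose $\theta^{L+1}>1-\theta$. Then $R_L\asymp S_L\asymp\Delta$, uniformly in $m$. This order is attained by the sum test with score $h=-\log(1-s\eta_{A/\Delta})$, for constants $A\ge1$ and $s\in(0,1/2]$ that depend only on $\theta$ and $L$.
\end{theorem}

The condition compares two frequencies. An upset comes into view $L$ steps before the suspect would reach it, and with probability $\theta^{L+1}$ the suspect is forced to go there and output the winner. Against this, it can deviate at a fraction $1-\theta$ of the steps. For large $A$, the score weights the two contributions almost equally.

\subsection{Long look-ahead}

We now define a suspect that avoids upsets. For a two-point victim, let $\bar W_v$ be the one of the two tokens that does not win. The \emph{winner path} from $v$ starts at $v$ and repeatedly appends the current winner. Let $N_a(v)$ be the number of upsets among its first $a$ contexts, with $N_0(v)=0$. For finite $L\ge1$ and $\kappa\in[0,1]$, set
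\begin{equation}\label{eq:attack}
q_v(\bar W_v)=(1-\theta)\,\kappa^{N_L(v\bar W_v)},\qquad q_v(W_v)=1-q_v(\bar W_v),
\end{equation}
with $0^0=1$. This suspect has depth $L$. The choice $\kappa=1$ gives the least-favorable feature matrix of \cite{clz}. For $\kappa<1$ the only change is that the suspect declines some of the deviations that lead toward an upset, which happens at a fraction $O(L\Delta)$ of the steps.

\begin{theorem}\label{thm:fail}
(Failure of existing scores). Suppose $L<\infty$ and $\theta^{L+1}<1-\theta$. Let $h$ be $h^*$, or any fixed integrable convex function on $[0,1)$ with $h(r)\to\infty$ as $r\to1$. For all small $\Delta$, every two-point victim, and the suspect \eqref{eq:attack} with $\kappa=0$,
\[
\lim_{n\to\infty}\frac1n\sum_{t\le n}h(Y_t)<\E_0h\quad\text{almost surely}.
\]
Consequently, the power of every sequence of level-$\alpha$ sum tests with score $h$ tends to zero.
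\end{theorem}

The convex scores include Aaronson's $-\log(1-r)$, and the power law $(1-r)^{-1/2}$ whose truncation is used in \cite{lattimore}. The next score is reliable at every depth.

\begin{theorem}\label{thm:score}
(Score function for any depth). Let
\[
h_s(r)=-\log\big[1-s\{1+\log r-b\,\eta_K(r)\}\big],\qquad K=\Delta^{-1/2}.
\]
The following bounds hold uniformly in $m$, and are achieved by sum tests with the thresholds of Proposition \ref{prop:chernoff}.
\begin{enumerate}[(a)]
\item (Fixed type I error). The choice $s=b\Delta$ gives $R_\infty\ge(1-o(1))\,b^2\Delta^2/2$.
\item (Sum of errors). The choice $s=b\Delta/2$ gives $S_\infty\ge(1-o(1))\,b^2\Delta^2/8$.
\end{enumerate}
\end{theorem}

Here $\eta_K$ enters with the opposite sign to Theorem \ref{thm:short}, so values of $Y_t$ very close to one are discounted. The coefficient $b$ makes the suspect indifferent, to first order, between an upset and an ordinary context. Without the correction, the same proof gives $\tau$ in place of $b$.

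The last theorem of this section shows that no other test does better. In particular, making the tests of Theorem \ref{thm:fail} two-sided cannot restore the order $\Delta$.

\begin{theorem}\label{thm:opt}
(Optimality). Let $\Delta\to0$ with $m\Delta\to\infty$.
\begin{enumerate}[(a)]
\item (Finite depth). There is a constant $C$, depending only on $\theta$, such that for every finite $L$ with $\theta^{L+1}\le1-\theta$,
\[
\max\{2R_L,\,8S_L\}\le\big\{b+C\sqrt L\,\theta^L+o(1)\big\}^2\Delta^2.
\]
Hence $R_L\asymp S_L\asymp\Delta^2$.
\item (Unlimited depth). $R_\infty\sim b^2\Delta^2/2$ and $S_\infty\sim b^2\Delta^2/8$.
\end{enumerate}
\end{theorem}

For $\theta=0.8$, the leading term of \eqref{eq:clz} is about $0.072\Delta$, and that of $R_\infty$ is about $0.28\Delta^2$. At $\Delta=0.005$ these terms differ by a factor of about fifty. For a fixed finite depth we determine the order, but not the exact constant.

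The proof chooses $\kappa$ so that the spike cancels in the marginal law of $Y_t$. That alone is not enough, because the suspect's choices also create serial dependence and reveal information about keys off the path of the text. We compute the likelihood of the text and the whole tree of keys exactly. It is that of a hidden Markov model, whose state records the time since the last deviation. We then show that the detector learns too little about this state to recover the spike.

\section{Analysis of Gated Gumbel-max Watermark}\label{sec:gate}

Look-ahead does not affect the red-green-list watermark of \cite[Section 5]{clz}. There the inheritance constraint forces a green token with probability at least $\theta$ in every context, so the green count still dominates a ${\rm Binomial}(n,\theta)$ variable. That watermark is biased, however. We obtain similar protection without bias from the standard device of splitting a distribution by an auxiliary coin.

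\subsection{A gate in the key}

For $\bP\in\mathcal P_\Delta$ we have $\sum_j\min(P_j,\Delta)\ge2\Delta$. Indeed, if the largest entry is at least $\Delta$, it contributes $\Delta$ and the other entries together contribute at least $\Delta$; otherwise the sum is one. Therefore
\[
P_i^\sharp=\frac{\min(P_i,\Delta)}{\sum_j\min(P_j,\Delta)},\qquad
\bP^\flat=\frac{\bP-2\Delta\bP^\sharp}{1-2\Delta}
\]
define probability vectors, and $\max_iP_i^\sharp\le1/2$. The \emph{gated Gumbel-max watermark} adds to each key an independent bit $\beta_v\sim{\rm Bernoulli}(2\Delta)$. It applies the Gumbel-max rule to $\bP_v^\sharp$ if $\beta_v=1$, and to $\bP_v^\flat$ otherwise. It is unbiased by construction. Put
\[
f(r)=1+\tau(2r-1),\qquad J=-\int\log f=\sum_{k\ge1}\frac{\tau^{2k}}{2k(2k+1)}.
\]

\begin{theorem}\label{thm:gate}
(Exponents with a gate). For the gated watermark, and all $\Delta\in(0,1/2)$, $m\ge2$ and $L\le\infty$:
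\begin{enumerate}[(a)]
\item (Fixed type I error). $2\Delta J\le R_L\le2\Delta(J+C/m)$, where $C$ depends only on $\theta$. The lower bound is achieved by summing $\beta_{v_t}\log f(Y_t)$.
\item (Sum of errors). $S_L\ge\Delta(1-\int\sqrt f)$.
\end{enumerate}
The lower bounds hold even if the suspect also knows all the bits $\beta_v$.
\end{theorem}

Thus look-ahead changes $R_L$ by a factor of at most $1+O(1/m)$, and the order is optimal by Proposition \ref{prop:ceiling}. A suspect can still avoid the informative contexts, but the detector now sees that they are missing. Since $2J>\tau^2/3$, for small $\Delta$ the gated watermark under unlimited look-ahead has a larger exponent than the value \eqref{eq:clz} for Gumbel-max without look-ahead.

\subsection{A gate drawn by the detector}

\begin{theorem}\label{thm:known}
(Known victim). For any unbiased watermark, including Gumbel-max, a detector that knows the victim has a test whose two errors are each at most $\exp\{-n\Delta(1-\varrho)\}$ at every depth, where $\varrho=(\sqrt\theta+\sqrt{1-\theta})/\sqrt2<1$.
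\end{theorem}

\newpage
\appendix

\section{Proofs for the Framework in Section \ref{sec:frame}}

\subsection{Proof of Proposition \ref{prop:chernoff}}

Markov's inequality gives $e_{\rm II}\le Ce^{\gamma_n-na}$ and $e_{\rm I}\le e^{-\gamma_n}(\E_0e^h)^n$. In (a), Chebyshev's inequality gives $e_{\rm I}\le\alpha$. Substituting the two thresholds yields the claims. \eop

\subsection{Proof of Proposition \ref{prop:ceiling}}

All our converses use a standard change of measure.

\begin{lemma}\label{lem:change}
For each $n$, let $\PP_0$ be a null law of the text and the keys, $\PP_1$ a mixture of alternatives of depth $L$, and $\MM$ a law absolutely continuous with respect to both. Suppose that, for $i=0,1$ and every $\epsilon>0$,
\[
\MM\{\log(d\MM/d\PP_i)>n(D_i+\epsilon)\}\to0\quad\text{as }n\to\infty.
\]
Then $S_L\le\max(D_0,D_1)$. If $\MM=\PP_0$, then also $R_L\le D_1$.
\end{lemma}

\begin{proof}
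Uniformly over events $B$, we have $\PP_i(B)\ge e^{-n(D_i+\epsilon)}\{\MM(B)-o(1)\}$ as $n\to\infty$. One of the two decisions of any test has $\MM$-probability at least $1/2$, which gives the first claim. If $\MM=\PP_0$, a level-$\alpha$ test accepts with $\MM$-probability at least $1-\alpha$, which gives the second.
\end{proof}

Take $\bP_v=(1-\Delta,\Delta,0,\dots,0)$ for all $v$, with $q_v(W_v)=\theta$ and the remaining mass on the other of the tokens $1,2$. Under $\PP_0$, let the tokens be i.i.d.\ with law $(\theta,1-\theta,0,\dots,0)$. Then $\log(d\PP_0/d\PP_1)$ is a sum of bounded terms that are i.i.d.\ under $\PP_0$. The $t$th term is zero if $W_{v_t}=1$. Given $W_{v_t}=2$, an event of probability $\Delta$, its mean is $\tau\log\{\theta/(1-\theta)\}$. Apply Lemma \ref{lem:change} with $\MM=\PP_0$. The argument uses a single victim, so the test may know it. \eop

\section{Proofs for Gumbel-max Watermark in Section \ref{sec:gumbel}}

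\subsection{Proof of Proposition \ref{prop:law}}

Given the winners, the text is independent of the keys, and the keys are independent of each other, with $\zeta_v$ conditioned only on $W_v$. The contexts $v_t$ are distinct, so it suffices to consider one context.

The winner minimizes the independent exponential variables $-\log U_i/P_i$, whose rates are $P_i$. Fix $j$ with $p=P_j>0$. The minimum over $i\ne j$ is exponential with rate $1-p$ and is independent of its minimizer. Given $U_j=r$, token $j$ therefore wins with probability $r^{1/p-1}$, and a token $i\ne j$ wins with probability $(1-r^{1/p-1})P_i/(1-p)$. Bayes' rule gives the two densities. If $P_j=0$, then $U_j$ is independent of the winner. \eop

\subsection{Proof of Theorem \ref{thm:short}}

The upper bounds are Proposition \ref{prop:ceiling}. For the lower bounds, fix $A\ge1$ and $\vartheta$ such that $1-\theta<\vartheta<\theta^{L+1}A/(1+A)$. Put $K=A/\Delta$, and let $\mu,\nu$ be the gain and loss in \eqref{eq:eta}, so that $0\le\mu\le1$ and $0\le\nu\le1/K$.

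The function $p\mu(p)$ is an affine function minus a positive multiple of $1/(1+Kp)$, so it is concave. The extreme points of $\mathcal P_\Delta$ are the permutations of $(1-\Delta,\Delta,0,\dots,0)$; see \cite{li}. Hence, for small $\Delta$ and every $\bP\in\mathcal P_\Delta$,
\begin{equation}\label{eq:fresh}
\theta^{L+1}\sum_iP_i\mu(P_i)\ge\theta^{L+1}\frac{\Delta(1-\Delta)}{1+K\Delta}\ge\frac\vartheta K.
\end{equation}

Realize the suspect with i.i.d.\ ${\rm Bernoulli}(\theta)$ coins $I_t$, independent of the keys. If $I_t=1$, it outputs the winner. Otherwise it outputs $j$ with probability $(q_{v_t}(j)-\theta\one\{j=W_{v_t}\})/(1-\theta)$. For $t>L$, put
\[
X_t=I_{t-L}\cdots I_t\;\mu(P_{v_t,W_{v_t}})\in[0,1].
\]
Let $\mathcal F_t$ be generated by the winners at contexts of length at most $t+L-1$, and by the suspect's random choices in steps $1,\dots,t$. Then $\omega_{1:t}$ and $X_t$ are $\mathcal F_t$-measurable.

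Let $v^*$ be the context reached from $v_{t-L}$ by following $L$ winners. It has length $t-1$ and is $\mathcal F_{t-L-1}$-measurable. The winners at contexts of length $t-1$ and the coins $I_{t-L},\dots,I_t$ are independent of each other and of $\mathcal F_{t-L-1}$. If all these coins equal one, then $v_t=v^*$. So \eqref{eq:fresh} gives $\E(X_t\mid\mathcal F_{t-L-1})\ge\vartheta/K$. By convexity, for $u>0$,
\begin{equation}\label{eq:mgf}
\E(e^{-uX_t}\mid\mathcal F_{t-L-1})\le\exp\{-(1-e^{-u})\vartheta/K\}.
\end{equation}

Proposition \ref{prop:law} remains valid when we also condition on the coins. Using $1-x\le e^{-x}$, we obtain
\[
\E_1\prod_{t\le n}\{1-s\eta_K(Y_t)\}\le\E\exp\Big\{-s\sum_{L<t\le n}X_t+\frac sK\sum_{t\le n}(1-I_t)\Big\}.
\]
Split the first sum into its $L+1$ residue classes modulo $L+1$, and apply H\"older's inequality to the resulting $N=L+2$ factors. Within each class, iterate \eqref{eq:mgf} with $u=Ns$. For the last factor, use $e^{Ns/K}-1\le(e^{Ns}-1)/K$. The right side is then at most $e^{L}e^{-na}$, where
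\[
a=\frac{\vartheta(1-e^{-Ns})-(1-\theta)(e^{Ns}-1)}{NK}.
\]
For $s\le1/2$ we also have $\E_0e^h=1+\int s^2\eta_K^2/(1-s\eta_K)\le1+s^2/K$. Thus
\[
K(a-\log\E_0e^h)\ge(\vartheta-1+\theta)s-O(s^2),
\]
with an implied constant depending only on $L$. This is positive for a small fixed $s$. Since $\E_0h\le\log\E_0e^h$, Proposition \ref{prop:chernoff} bounds both exponents below by a constant times $1/K=\Delta/A$. \eop

\subsection{Proof of Theorem \ref{thm:fail}}\label{app:lr}

We begin with the exact likelihood ratio of the suspect \eqref{eq:attack}, which is also needed for Theorem \ref{thm:opt}. Choose the ordered pair (major, minor) uniformly among pairs of distinct tokens, independently at each context and independently of the keys. Let $\PP_1$ be the resulting mixture. Under $\PP_0$, let the text be uniform on $[m]^n$ and independent of the keys.

Write $T_v$ for the keys of $v$ and all its extensions. For $0\le a\le L$, define
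\[
z=1-\Delta+\kappa\Delta,\qquad\delta=(1-\theta)z^L,\qquad
\chi_a(T_v)=z^{-a}\,\E\big[\kappa^{N_a(v)}\mid T_v\big],
\]
where the expectation is over the pairs. Since $N_a(v)$ is ${\rm Binomial}(a,\Delta)$, we have $\E\chi_a=1$. Given the keys, the major token has the larger uniform with probability $1/2$, independently across contexts, and in that case it wins. Hence
\begin{equation}\label{eq:chi}
2^{-L}\le\chi_a\le z^{-a}.
\end{equation}

Let $Z_t=(\omega_t,\zeta_{v_t},(T_{v_tj})_{j\ne\omega_t})$. The variables $Z_1,\dots,Z_n,T_{v_{n+1}}$ together amount to the text and all the keys. Under $\PP_0$ they are independent, and the $Z_t$ are identically distributed. For one such $Z=(\omega,(U_j)_j,(T_j)_{j\ne\omega})$, put $Y=U_\omega$ and
\[
A_j=\one\{U_j\le Y^{\Delta/(1-\Delta)}\},\qquad B_j=\one\{U_j\le Y^{(1-\Delta)/\Delta}\}.
\]
These indicate that $\omega$ beats $j$ as the major token and as the minor token, respectively, and $B_j\le A_j$. Let $a^-=\max(a-1,0)$. Set $(x_0,y_0)=(1,1)$, and $(x_a,y_a)=(1/z,\kappa/z)$ for $a\ge1$. Define
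\begin{align*}
f_{a,0}(Z)&=\frac1{m-1}\sum_{j\ne\omega}(x_aA_j+y_aB_j)\,\frac{1-\delta\chi_L(T_j)}{1-\delta},\\
f_{a,1}(Z)&=\frac1{m-1}\sum_{j\ne\omega}\{x_a(1-B_j)+y_a(1-A_j)\}\,\chi_{a^-}(T_j).
\end{align*}
Because $x_a(1-\Delta)+y_a\Delta=1$, their conditional means given $Y$ under $\PP_0$ are
\begin{equation}\label{eq:fbar}
\bar f_{a,0}=1+x_a\phi+y_a\xi,\qquad\bar f_{a,1}=1-y_a\phi-x_a\xi.
\end{equation}
In particular, each $f_{a,d}$ is a probability density with respect to the null law of $Z$.

\begin{lemma}\label{lem:lr}
Let $d_1,d_2,\dots$ be i.i.d.\ ${\rm Bernoulli}(\delta)$. Set $a_1=0$, and let $a_{t+1}=L$ if $d_t=1$ and $a_{t+1}=a_t^-$ otherwise. With $\E_d$ denoting expectation over this sequence,
\[
\frac{d\PP_1}{d\PP_0}=\E_d\Big[\chi_{a_{n+1}}(T_{v_{n+1}})\prod_{t\le n}f_{a_t,d_t}(Z_t)\Big].
\]
\end{lemma}

\begin{proof}
Fix the text and the keys. Averaging over the pairs, define
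\[
H_t(a)=m^{n-t+1}\,\E\Big[z^{-a}\kappa^{N_a(v_t)}\prod_{k=t}^nq_{v_k}(\omega_k)\Big].
\]
The likelihood ratio is $H_1(0)$, and $H_{n+1}(a)=\chi_a(T_{v_{n+1}})$. Write $v=v_t$ and $\omega=\omega_t$. Only the pairs $(\omega,j)$ and $(j,\omega)$ at $v$ contribute, each with probability $1/\{m(m-1)\}$. Moreover, $z^{-a}\kappa^{N_a(v)}$ equals $z^{-a^-}\kappa^{N_{a^-}(vW_v)}$ multiplied by $y_a$ if $v$ is an upset, and by $x_a$ if it is not.

The pairs in the subtrees at $vj$ and $v\omega$ are independent, so we average over them separately. If $\omega$ beats $j$, the first subtree contributes $1-\delta\chi_L(T_{vj})$ and the second contributes $H_{t+1}(a^-)$. If $j$ beats $\omega$, then $q_v(\omega)=\delta z^{-L}\kappa^{N_L(v\omega)}$. In this case the first subtree contributes $\chi_{a^-}(T_{vj})$ and the second contributes $\delta H_{t+1}(L)$. Summing over the pairs at $v$ gives
\[
H_t(a)=(1-\delta)f_{a,0}(Z_t)H_{t+1}(a^-)+\delta f_{a,1}(Z_t)H_{t+1}(L).
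\]
Iterating this identity proves the lemma.
\end{proof}

Integrate out everything except $Y_{1:n}$. Lemma \ref{lem:lr} shows that under $\PP_1$ the $Y_t$ can be generated independently given $(d_t)$, with densities $\bar f_{a_t,d_t}$. Their law is the same for every fixed two-point victim, since relabeling the tokens at each context carries one such victim to any other.

For $t>L$, the state $a_t$ is a function of $d_{t-L},\dots,d_{t-1}$. It equals zero exactly when all of these vanish, which has probability $\bar\pi=(1-\delta)^L$. So $(Y_t)_{t>L}$ is stationary and $L$-dependent. Put $\bar g_a=(1-\delta)\bar f_{a,0}+\delta\bar f_{a,1}$, which is the same function for all $a\ge1$. By \eqref{eq:fbar}, the marginal density of $Y_t$ is
\begin{equation}\label{eq:marginal}
\bar\pi\bar g_0+(1-\bar\pi)\bar g_1=1+c_1\phi+c_2\xi,
\end{equation}
where, with $\bar\kappa=\theta^L+(1-\theta^L)\kappa$ and $L$ fixed,
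\begin{equation}\label{eq:coef}
c_1=\theta-(1-\theta)\bar\kappa+O(\Delta),\qquad c_2=\theta\bar\kappa-(1-\theta)+O(\Delta).
\end{equation}

Now take $\kappa=0$. Then $c_1$ is bounded and $c_2\to\theta^{L+1}-(1-\theta)<0$. By the law of large numbers, it suffices to show that $\int h\xi$ is positive and of larger order than $|\int h\phi|$.

For $h=h^*$, the ratio $h^*/(\phi+\xi)$ lies between two positive constants. By \eqref{eq:norms} and the Cauchy--Schwarz inequality, $\int h^*\phi=O(\Delta^{3/2})$, while $\int h^*(\phi+\xi)\asymp\Delta$. Hence $\int h^*\xi\asymp\Delta$.

For a convex $h$ as in the theorem, $h$ is bounded near zero, so \eqref{eq:norms} gives $\int h\phi=O(\Delta)$. We have $\xi=\Delta(f_\Delta^+-1)$, and $f^+_\Delta$ has mean $1/(1+\Delta)$. Jensen's inequality gives $\Delta^{-1}\int h\xi\ge h(1/(1+\Delta))-\E_0h\to\infty$.

Finally, level $\alpha<1$ forces $\liminf_n\gamma_n/n\ge\E_0h$, so the power tends to zero. \eop

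\subsection{Proof of Theorem \ref{thm:score}}

Let $g(r)=1+\log r-b\eta_K(r)$ and $w(p)=1-b/(1+Kp)$. The function $w$ is positive and increasing. By \eqref{eq:eta}, $g$ has gain $(1-p)w(p)\ge0$ and loss $pw(p)\ge0$, and the loss is increasing.

Condition on all the winners and on $\omega_{1:t-1}$. Let $1-x$ be the victim's probability of the current winner, so that $x\in[\Delta,1]$. Every other token has probability at most $x$. The conditional mean of $g(Y_t)$ is therefore at least
\[
\theta xw(1-x)-(1-\theta)xw(x)=bF(x),
\]
where, using $\tau=b\theta$,
\[
F(x)=\theta x-\frac{\theta x}{1+K-Kx}+\frac{(1-\theta)x}{1+Kx}.
\]
Each of the three terms, with its sign, is concave on $[0,1]$. Since $K=\Delta^{-1/2}$, we have $F(\Delta)\sim\Delta$ and $F(1)=(1-\theta)/(1+K)\asymp\sqrt\Delta$. Thus $F\ge F(\Delta)$ on $[\Delta,1]$ when $\Delta$ is small.

As $g\le2$, we have $sg\le1/2$ for small $\Delta$. Use Proposition \ref{prop:law} to integrate out the $Y_t$, and then average over $\omega_n,\dots,\omega_1$ in turn. This gives
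\[
\E_1\prod_{t\le n}\{1-sg(Y_t)\}\le\{1-sbF(\Delta)\}^n.
\]
So Proposition \ref{prop:chernoff} applies with $a=sbF(\Delta)\sim sb\Delta$.

Since $\int\eta_K^2\to0$ and $|\eta_K|\le1$, we have $\int g^2\to1$ and $\int|g|^3=O(1)$. Taylor expansion yields $\E_0h_s\sim s^2/2$ and $\log\E_0e^{h_s}\sim s^2$. With $s=b\Delta$ we get $a-\E_0h_s\sim b^2\Delta^2/2$. With $s=b\Delta/2$ we get $(a-\log\E_0e^{h_s})/2\sim b^2\Delta^2/8$. \eop

\subsection{Proof of Theorem \ref{thm:opt}}

Fix a finite $L$ with $\theta^{L+1}\le1-\theta$; necessarily $L\ge1$. Use the construction of Appendix \ref{app:lr} with
\[
\kappa=\frac{(1-\theta)/\theta-\theta^L}{1-\theta^L}\in[0,1).
\]
Then $\bar\kappa=(1-\theta)/\theta$, and \eqref{eq:coef} becomes
\begin{equation}\label{eq:cancel}
c_1=b+O(\Delta),\qquad c_2=O(\Delta).
\end{equation}
Below, $C$ depends only on $\theta$, and $C_L$ may also depend on $L$. Inequalities hold once $\Delta$ and $1/(m\Delta)$ are small enough in terms of $\theta$ and $L$. The norm $\|\cdot\|$ is the $L^2$ norm for the null law of a single $Z$.

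Fix $\lambda\in\{0,1/2\}$. Let $\MM$ have density $\prod_{t\le n}M(Z_t)$ with respect to $\PP_0$, where $M(Z)=1+\lambda b\phi(Y)\in[1/2,3/2]$. The $Z_t$ are i.i.d.\ under $\MM$.

\medskip\noindent\textbf{Step 1: keys other than $Y$.}
Put $V(Z)=\max_{a,d}|f_{a,d}(Z)-\bar f_{a,d}(Y)|$. Under $\PP_0$ and given $(\omega,Y)$, each $f_{a,d}$ is an average of $m-1$ i.i.d.\ terms, all bounded by $C$. Outside an event of probability $2\Delta$ we have $A_j=1$ and $B_j=0$. Also $|x_a-1|\le2\Delta$, and by \eqref{eq:chi},
\[
\E|\chi_a-1|=2\E(\chi_a-1)_+\le2(z^{-L}-1)\le C_L\Delta.
\]
Each term thus differs from one by at most $C_L\Delta$ in mean absolute value. Being bounded, it also does so in mean square. It follows that
\begin{equation}\label{eq:V}
\|V\|^2\le C_L\Delta/m=o(\Delta^2).
\end{equation}
Let $g_a=(1-\delta)f_{a,0}+\delta f_{a,1}$. We have $x_a\ge1$, $1-\delta\chi_L\ge\theta$, $A_j+1-B_j\ge1$ and $(1-\theta)/2\le\delta\le1-\theta$. Together with \eqref{eq:chi}, these give
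\begin{equation}\label{eq:lower}
2^{-L}\delta\le g_a\le C,\qquad\delta\le\bar g_a\le C.
\end{equation}

\medskip\noindent\textbf{Step 2: the hidden state.}
By Lemma \ref{lem:lr} and \eqref{eq:chi},
\begin{equation}\label{eq:filter}
\frac{d\PP_1}{d\PP_0}\ge2^{-L}\,\E_d\prod_{t\le n}f_{a_t,d_t}(Z_t)=2^{-L}\prod_{t\le n}G_t(Z_t),
\qquad G_t=\sum_a\pi_t(a)g_a.
\end{equation}
Here $\pi_t$ is the posterior law of $a_t$ given $Z_{1:t-1}$, in the hidden Markov model with emission densities $f_{a_t,d_t}$. Define $\varepsilon(Z)=\max_{a,a'}|f_{a,0}(Z)/g_{a'}(Z)-1|$. First replacing $f_{a,0}$ and $g_{a'}$ by their barred versions, we see from \eqref{eq:fbar} and \eqref{eq:lower} that
\[
\varepsilon\le C(|\phi|+|\xi|)+C_LV.
\]
By \eqref{eq:norms} and \eqref{eq:V}, both $\E_\MM\varepsilon$ and $\E_\MM\varepsilon^2$ are at most $C\Delta$.

Let $t>L$, and condition additionally on $a_{t-L}$. The posterior probability of $a_t=0$ is then
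\[
\bar\pi\;\frac{\prod_{k=t-L}^{t-1}f_{a_k^0,0}(Z_k)}{\E_d\big[\prod_{k=t-L}^{t-1}f_{a_k,d_k}(Z_k)\mid a_{t-L}\big]},
\]
where the $a_k^0$ are the states when $d_{t-L}=\dots=d_{t-1}=0$. Averaging over $d_{t-1},\dots,d_{t-L}$ in turn shows that the denominator lies between $\prod_k\min_ag_a(Z_k)$ and $\prod_k\max_ag_a(Z_k)$. So the fraction lies between two products whose $k$th factors are within $\varepsilon(Z_k)$ of one. This holds for every value of $a_{t-L}$, and hence
\[
|\pi_t(0)-\bar\pi|\le\bar\pi\,\Gamma_t,\qquad\Gamma_t=\prod_{k=t-L}^{t-1}\{1+\varepsilon(Z_k)\}-1.
\]
Using $(x-1)^2\le x^2-1$ for $x\ge1$, and independence under $\MM$,
\begin{equation}\label{eq:Gamma}
\E_\MM\Gamma_t^2\le(1+C\Delta)^L-1\le CL\Delta.
\end{equation}

Put $\bar G_t=\pi_t(0)\bar g_0+\{1-\pi_t(0)\}\bar g_1$, so that $|G_t-\bar G_t|\le V$. We have $\|\bar g_0-\bar g_1\|\le C\sqrt\Delta$ and $\bar\pi\le2\theta^L$. By \eqref{eq:marginal} and \eqref{eq:cancel}, for every value of $Z_{1:t-1}$,
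\begin{equation}\label{eq:pred}
\|\bar G_t-(1+b\phi)\|\le C\theta^L\sqrt\Delta\;\Gamma_t+C_L\Delta^{3/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: divergence rates.}
Let $\Phi(x)=x-1-\log x$. For a density $G$ of one observation $Z$, the Kullback--Leibler divergence is $D(M\|G)=\E_0[M\Phi(G/M)]$. Since $1+b\phi\ge1-b>0$ and $\int|\phi|^3=O(\Delta^3)$, Taylor expansion gives
\begin{equation}\label{eq:taylor}
D(M\|1)=\tfrac12\lambda^2b^2\Delta^2+o(\Delta^2),\qquad
D(M\|1+b\phi)=\tfrac12(1-\lambda)^2b^2\Delta^2+o(\Delta^2).
\end{equation}
The function $\sqrt\Phi$ is Lipschitz on $[c,\infty)$ for each $c>0$. The lower bounds on $\bar G_t$ and $1+b\phi$ depend only on $\theta$, whereas the lower bound on $G_t$ also depends on $L$. Two applications of Minkowski's inequality therefore give
\[
\sqrt{D(M\|G_t)}\le\sqrt{D(M\|1+b\phi)}+C\|\bar G_t-(1+b\phi)\|+C_L\|V\|.
\]
Inserting \eqref{eq:V}, \eqref{eq:pred} and \eqref{eq:taylor}, we find, for $t>L$,
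\[
\sqrt{D(M\|G_t)}\le\frac{(1-\lambda)b\Delta}{\sqrt2}+C\theta^L\sqrt\Delta\;\Gamma_t+o(\Delta),
\]
where the last term is deterministic and does not depend on $t$.

Now fix $\Delta$ and $m$, and let $n\to\infty$. Under $\MM$, the variables $\log\{M(Z_t)/G_t(Z_t)\}-D(M\|G_t)$ are bounded martingale differences, so their average tends to zero. The sequence $(\Gamma_t)_{t>L}$ is bounded, stationary and $L$-dependent, so it and its square obey the law of large numbers. By \eqref{eq:filter}, \eqref{eq:Gamma} and \eqref{eq:taylor}, the hypothesis of Lemma \ref{lem:change} holds with
\[
D_0=\tfrac12\lambda^2b^2\Delta^2+o(\Delta^2),\qquad
D_1=\tfrac12\big\{(1-\lambda)b+C\sqrt L\,\theta^L+o(1)\big\}^2\Delta^2.
\]
The choice $\lambda=0$ bounds $R_L$, and the choice $\lambda=1/2$ bounds $S_L$. This is the inequality in (a). The matching orders follow from Theorem \ref{thm:score}, because $R_L\ge R_\infty$ and $S_L\ge S_\infty$.

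For (b), the same two inequalities let us apply (a) with any large fixed $L$. Let $\Delta\to0$ and then $L\to\infty$. Since $\sqrt L\,\theta^L\to0$, the resulting upper bounds match Theorem \ref{thm:score}. \eop

\section{Proofs for Gated Gumbel-max Watermark in Section \ref{sec:gate}}

\subsection{Proof of Theorem \ref{thm:gate}}

Condition on all the winners and all the bits. At the steps with $\beta_{v_t}=1$, Proposition \ref{prop:law} applies with $\bP^\sharp_{v_t}$, whose entries $p$ are at most $1/2$.

For such $p$, the density $f_p^+$ stochastically dominates $f^+_{1/2}$, because $r^{1/p}\le r^2$. Likewise $f_p^-$ dominates $f^-_{1/2}$. Indeed, their ratio is proportional to $(1-r^{1/p-1})/(1-r)$, which is a secant slope of a convex function and hence nondecreasing; for $p=0$ it is proportional to $1/(1-r)$. Also $f_{1/2}^+$ dominates $f_{1/2}^-$. So, given the past, the law of $Y_t$ at such a step dominates $\theta f^+_{1/2}+(1-\theta)f^-_{1/2}=f$.

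As $f$ is increasing, the conditional mean of $f(Y_t)^{-u}$ is at most $\int f^{1-u}\le1$ for $u\in(0,1]$. Proposition \ref{prop:chernoff} thus applies, with $a=0$, to the statistic $(\beta_{v_t},Y_t)$ and the score $h=u\beta\log f(Y)$. For $u=1$ we have $-\E_0h=2\Delta J$. For $u=1/2$ we have $\E_0e^h=1-2\Delta(1-\int\sqrt f)$. These give the two lower bounds.

For the upper bound in (a), take the random two-point victim and the uniform null of Appendix \ref{app:lr}, with the depth-zero suspect $q_v(W_v)=\theta$, $q_v(\bar W_v)=1-\theta$. Here $\bP_v^\sharp$ is uniform on the pair, and $\bP_v^\flat$ is concentrated on the major token. The likelihood ratio is a product over the steps. Its $t$th factor is $1$ if $\beta_{v_t}=0$. Otherwise it is $f(\hat Y_t)$, where $\hat Y_t$ is the fraction of the other $m-1$ uniforms that lie below $Y_t$.

Under $\PP_0$ the factors are i.i.d., and $\hat Y_t$ is uniform on $\{0,1/(m-1),\dots,1\}$. Since $\log f$ is Lipschitz, Lemma \ref{lem:change} gives
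\[
R_L\le-\frac{2\Delta}{m}\sum_{k=0}^{m-1}\log f\Big(\frac k{m-1}\Big)\le2\Delta\Big(J+\frac Cm\Big).
\]
\eop

\subsection{Proof of Theorem \ref{thm:known}}

At step $t$ the detector computes the winner $i=W_{v_t}$. Using its own randomness, it draws a bit $\beta_t$ that equals one with probability $2\Delta P^\sharp_{v_t,i}/P_{v_t,i}\le1$. It sets
\[
h_t=\begin{cases}\frac12\beta_t\log(2\theta)&\text{if }\omega_t=i,\\[2pt]
\frac12\beta_t\log(2-2\theta)&\text{otherwise},\end{cases}
\]
and rejects when $\sum_{t\le n}h_t\ge-n\Delta(1-\varrho)$.

Under $\mathcal H_0$, given the text, the $h_t$ are independent and $\beta_t=1$ has probability $2\Delta$. Given also $\beta_t=1$, the winner has law $\bP^\sharp_{v_t}$, so it equals $\omega_t$ with probability at most $1/2$. Hence $\E_0\exp(\sum_th_t)\le\{1-2\Delta(1-\varrho)\}^n$.

Under $\mathcal H_1$, given the winners, the past and $\beta_t=1$, the conditional mean of $e^{-h_t}$ is at most $\theta/\sqrt{2\theta}+(1-\theta)/\sqrt{2-2\theta}=\varrho$. Hence $\E_1\exp(-\sum_th_t)\le1$. Markov's inequality now bounds each error by $\exp\{-n\Delta(1-\varrho)\}$. \eop

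\end{document}
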